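# Exact Sampling from High-Intensity Counting Processes with Memory at Nearly Optimal Cost

Claude

*Autonomous unpublished manuscript*

## Abstract — Zusammenfassung

**Exact Sampling from High-Intensity Counting Processes with Memory at Nearly Optimal Cost.** Consider a counting process on a fixed time interval whose intensity lies between two positive multiples of $N$ and may depend on the entire past. Thinning needs about $N$ evaluations of the intensity. Under a Hölder condition of order $\alpha\le1$, an exact sample path in compressed form is obtained from an expected $N^\gamma$ evaluations, up to logarithmic factors, where $\gamma=\max\{1-\alpha,\,1/(2\alpha+1)\}$. The Lipschitz case has $\gamma=1/3$. For nonlinear Hawkes processes with positive limiting rates and data of class $C^\alpha$, $\alpha\ge1$, the same formula bounds the total expected computation time, provided that the link function is also $C^5$ or the kernel is constant. For analytic data the time is polylogarithmic. The exponent $\gamma$ is optimal for every $\alpha$, even among methods with a small fixed error.

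*Key words and phrases:* Random numbers, point processes, Hawkes processes, thinning, rejection methods, simulation, lower bounds.

**Exakte Erzeugung von Zählprozessen hoher Intensität mit Gedächtnis.** Für Zählprozesse, deren Intensität die genaue Größenordnung $N$ hat und einer Hölderbedingung genügt, reichen bis auf logarithmische Faktoren im Mittel $N^\gamma$ Auswertungen der Intensität. Der Exponent ist optimal. Für Hawkes-Prozesse mit analytischen Daten und positiven Grenzraten ist die mittlere Rechenzeit polylogarithmisch.

## 1. Introduction

This article treats the exact generation of large numbers of events which influence one another. Ahrens and Dieter [2] showed that Poisson, binomial and negative binomial counts can be sampled exactly without producing the events that are counted. Such deviates are now available in bounded expected time [9], and even in a fixed number of operations [13]. The question here is how much of this saving survives when the rate of new events depends on the earlier ones.

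The general exact method for such processes is thinning (Lewis and Shedler [17], Ogata [18]). It produces the events one at a time, as does the method of Dassios and Zhao [7] for Hawkes processes with exponential kernels. Tau-leaping [11], [21] and the Hawkes scheme in [1] avoid this but are approximate. Exact accelerations are known for special Markov processes. About $N$ events among $N$ particles take time of order $N^{1/2}$ for population protocols (Berenbrink et al. [4]) and $N^{3/5}$ for a wide class of reaction networks (Petrack and Doty [19]), apart from logarithms. Solan and Getz [20] give another exact leaping method for reaction networks. I know of no earlier exact method with sublinear running time for general Hawkes kernels.

The following conventions are used.

1. A *process* $Z=(Z_1,\dots,Z_r)$ counts points of $r$ types in $(0,1]$. Its intensities $\lambda_j(t)$ are measurable functions of $t$ and of the points before $t$, defined for every finite configuration. If $n(t)$ is the number of these points, it is always assumed that
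$$0\le\lambda_j(t)\le A\,(N+n(t)).\tag{1.1}$$
Here $N$ is a large integer and $A$ a known constant.
2. An *exact sample* is a record from which the counts $Z_j(t)$ can be read at any times, each in $\tilde O(1)$ expected time. Reading may use random numbers but *no further evaluation of $\lambda$*. All answers belong to one path, and this path has exactly the law of $Z$.
3. Real arithmetic, elementary functions and "generate $u$" (a fresh uniform deviate) have unit cost. $\tilde O(x)$ means at most $Cx(\ln N)^c$. Constants $C$ may depend on $A$, $\alpha$ and the dimensions, but not on $N$. Inequalities are claimed for large $N$; smaller $N$ are left to thinning.

Put
$$\gamma(\alpha)=\max\{1-\alpha,\ 1/(2\alpha+1)\}.$$
The two expressions cross at $\alpha=1/2$. Table S lists the upper bounds.

Table S. *Expected Cost of One Exact Sample (all rates of exact order $N$)*

| Process | Main conditions | Cost | Theorem |
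|---|---|---|---|
| Arbitrary memory | Hölder condition, $\alpha\le1$ | $\tilde O(N^{\gamma(\alpha)})$ evaluations | 4.1 |
| Hawkes | Lipschitz link, within $O(N^{-1/2})$ of equilibrium | $\tilde O(1)$ evaluations | 5.2 |
| Hawkes | $C^\alpha$ data, $\alpha\ge1$; $C^5$ link or constant kernel | $\tilde O(N^{\gamma(\alpha)})$ time | 5.3 |
| Hawkes | Analytic data | $\tilde O(1)$ time | 5.3 |

Section 2 builds a Poisson process by binomial splitting, in the spirit of the compound methods in [2]. Only the parts that are inspected are generated, a device known from [12].

Section 3 contains the main step. A whole stretch of the Poisson path is accepted or rejected after a polylogarithmic number of inspections. Rejection of partly known paths is due to Beskos and Roberts [5]. The new ingredient is a *bounded* unbiased estimate of the log-likelihood ratio, obtained from one random branch of Young's dyadic expansion of an integral [22].

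Sections 4 and 5 apply the method, and Section 6 shows that the exponent $\gamma(\alpha)$ cannot be lowered.

All results are asymptotic. The constants are large, and no computer timings are reported. Unbounded kernels and rates which approach zero are not covered.

## 2. Poisson Processes

Fix constants $B\ge1$ and $0\le\gamma<1$, and put
$$\ell=\lceil500B\ln N\rceil,\quad K=\lceil N^\gamma\ell^7\rceil,\quad\delta=1/K,\quad\varepsilon=\ell^{-2}(N\delta)^{-1/2},\quad p=N^{-3}.\tag{2.1}$$
The interval $(0,1]$ is cut into $K$ *leaps* $I=(t_0,t_0+\delta]$. Repeated halving of $I$ gives its *cells*, which are open on the left. The halving stops at the depth $D$ for which $\ell/N\le2^{-D}\delta<2\ell/N$. The cells of this depth are the *leaves*.

A *guide* on $I$ consists of continuous functions $0<\mu_j\le BN$ with $\max\mu_j\le\frac32\min\mu_j$. Their values and their integrals $\mu_j(J)=\int_J\mu_j$ must be computable in time $\tilde O(1)$. Let $Q$ be the law of independent Poisson processes on $I$ with these intensities.

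For a configuration $\omega$ let $\omega_j(J)$ be the number of points of type $j$ in $J$, and let $M_j(J)=\omega_j(J)-\mu_j(J)$. A cell $J$ is *balanced* if
$$|M_j(J)|\le(\ell N|J|)^{1/2}\tag{2.2}$$
for all $j$. Since $N|J|\ge\ell$, it then holds at most $2BN|J|$ points of each type. A configuration is balanced if all cells are.

**Algorithm PB** (*Balanced Poisson Process; carried out for each $j$*)

1. Sample $\omega_j(I)$ from the Poisson distribution of mean $\mu_j(I)$. Repeat until (2.2) holds for $I$.
2. Working downwards, split each cell $J$ that is not a leaf. For its left half $J'$ sample $\omega_j(J')$ from the binomial distribution with parameters $\omega_j(J)$ and $\mu_j(J')/\mu_j(J)$. Repeat until (2.2) holds for both halves.
3. Place the points of each leaf independently, with density proportional to $\mu_j$.

**Lemma 2.1:** *The law produced by PB has a density $q$ with respect to $Q$. It vanishes if $\omega$ is not balanced, and otherwise $1\le q(\omega)\le1/(1-p)$. Given all of $\omega$, it can be computed in time $\tilde O(N)$.*

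*Proof:* Without the repetitions the algorithm samples from $Q$. Hence, for balanced $\omega$, $1/q$ is the product of the probabilities that the individual draws need no repetition. There are at most $rN$ factors, and they are sums with $\tilde O(N)$ terms in all.

In Step 2 let $x=(\ell N|J|)^{1/2}$. Each half inherits at most $3/5$ of the deviation $M_j(J)$ and is allowed a deviation of $x/\sqrt2$. So a repetition requires the binomial deviate to miss its mean by more than $x/10$. By Hoeffding's inequality this has probability at most $2e^{-\ell/(100B)}\le2N^{-5}$. Bernstein's inequality gives the same bound in Step 1. Thus $1/q\ge1-2rN^{-4}\ge1-p$. ∎

Only Step 1 is executed at once. A split or a leaf is generated when it is first needed, and is then stored. This merely postpones independent random choices, so the proofs may treat $\omega$ as drawn in advance. One count requires $D$ splits and one leaf, hence $\tilde O(1)$ expected time.

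For an arbitrary $\omega$ let $\sigma$ be the earliest of the following times:

- the right end of $I$;
- the right end of an unbalanced cell;
- a point which raises the number of points of its type in its leaf above $4B\ell$.

Whether $t\le\sigma$ depends only on the points before $t$. If $\omega$ is balanced, $\sigma$ is the right end of $I$.

**Lemma 2.2:** *Let $u\ge\ell/N$. Every interval $J\subset(t_0,\sigma]$ of length at most $u$ satisfies $|M_j(J)|\le C(\ell Nu)^{1/2}$ and $\omega_j(J)\le CNu$.*

*Proof:* The parts of $J$ in the first and last leaves which it meets contribute at most $5B\ell$ each to $|M_j(J)|$. The rest is a union of cells, at most two of each depth. They end before $\sigma$ and are therefore balanced. Sum the geometric series from (2.2) and use $\ell\le(\ell Nu)^{1/2}\le Nu$. ∎

## 3. The Leap Method

Thinning will serve as a reserve method. By (1.1), $N$ plus the number of its candidate points is dominated by a Yule process of bounded rate. Hence, from a past with $n$ points, the number of candidates has mean $O(N+n)$ and second moment $O((N+n)^2)$. Also $n(1)\le CN$ except with probability $e^{-N}$, since a Yule population is a sum of independent geometric variables.

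Fix a leap $I$, a guide, and a past in which all leaps are balanced. Let $P$ be the conditional law of $Z$ on $I$. By the likelihood formula for point processes [6, Ch. 7],
$$\frac{dP}{dQ}(\omega)=e^{G},\qquad G=\sum_j\Big(\sum_{s\in\omega_j}g_j(s)-\int_I(\lambda_j-\mu_j)\,dt\Big),\qquad g_j=\ln\frac{\lambda_j}{\mu_j}.\tag{3.1}$$

For a function $v$ on $(t_0,\sigma]$ let $\|v\|$ be the least $x$ such that
$$|v(t)|\le x,\qquad|v(t)-v(s)|\le x\,(u/\delta)^{1/2}\quad\text{whenever }|t-s|\le u,\ \ \ell/N\le u\le\delta.$$
This norm satisfies $\|vw\|\le2\|v\|\,\|w\|$ and $\|v\|\le2(N\delta)^{1/2}\sup|v|$. Moreover $\|v\|\le x$ if $|v|\le x$ and $v$ has Lipschitz constant $x/\delta$.

The guide *fits* if $\|g_j\|\le\varepsilon$ for all $j$ and all $\omega$. This is assumed throughout the section. For balanced $\omega$, a *probe* is a random function $\hat g_j$ on $I$ which has mean $g_j$ and always satisfies $\|\hat g_j\|\le\varepsilon$. The function $g_j$ itself is a probe. Cheaper ones appear in Section 5.

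To estimate $G$, choose $\tau$ uniformly in $I$, and let $I=J_0\supset J_1\supset\dots\supset J_D$ be the cells containing it. Let $\tau_k$ be the right end of $J_k$. Choose an integer $\nu\ge2$ with probability $2^{1-\nu}$, and let $\psi_j$ be $2^{\nu-1}/\nu!$ times the product of $\nu$ independent probes at $\tau$. With one further probe $\hat g_j$ for each $j$ put
$$\begin{aligned}\hat G=\sum_j\Big\{&\hat g_j(\tau_0)M_j(I)+\sum_{k=1}^D2^k\big(\hat g_j(\tau_k)-\hat g_j(\tau_{k-1})\big)M_j(J_k)\\&+2^D\sum_{s\in\omega_j\cap J_D}\big(\hat g_j(s)-\hat g_j(\tau_D)\big)-\delta\mu_j(\tau)\big(\hat g_j(\tau)-\hat g_j(\tau_D)+\psi_j\big)\Big\}.\end{aligned}\tag{3.2}$$
This takes an expected $O(\ell)$ values of probes.

**Lemma 3.1:** *For every balanced $\omega$, the estimate $\hat G$ has mean $G$, and $|\hat G|\le\frac12$.*

*Proof:* Drop the index $j$ and write $g_J$ for the value of $g$ at the right end of $J$. Each cell of depth $k$ is selected with probability $2^{-k}$. Since $M$ is additive, the mean of the first line of (3.2) telescopes to $\sum g_JM(J)$, summed over the leaves. Given $\tau$, the mean of $\psi$ is $e^{g(\tau)}-1-g(\tau)$. So the second line has mean
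$$\sum_{\text{leaves }J}\int_J(g-g_J)\,dM-\int_I\mu\,(e^g-1-g)\,dt.$$
The total is $\int g\,dM-\int\mu(e^g-1-g)\,dt$, which is the $j$-th term of (3.1).

By (2.2), each term of the first line has modulus at most $\sqrt2\,\varepsilon(\ell N\delta)^{1/2}=\sqrt2\,\ell^{-3/2}$. There are $D+1\le\ell$ such terms. The second line has modulus at most
$$3BN\delta\,\varepsilon\,2^{-D/2}+BN\delta\,\varepsilon^2\le C\ell^{-3/2},$$
because $|\psi|\le\varepsilon^2$ and $2^{-D}<2\ell/(N\delta)$. Hence $|\hat G|\le C\ell^{-1/2}\le\frac12$. ∎

The next test is a version of the von Neumann–Forsythe method [10], [2] which needs only unbiased estimates (compare [16]).

**Algorithm FE** (*Forsythe Test with Estimates*)

1. Set $i\leftarrow1$.
2. Generate $u$ and a new estimate $\hat G$. If $u\le(\frac12-\hat G)/i$, set $i\leftarrow i+1$ and repeat this step.
3. Accept $\omega$ if $i$ is odd.

Put $x=\frac12-G\in[0,1]$. The final $i$ exceeds $k$ with probability $x^k/k!$. Therefore $\omega$ is accepted with probability $e^{-x}=e^{-1/2}e^G$, and the expected number of estimates is at most $e$.

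PB never proposes an unbalanced configuration. The missing probability is supplied by a rarely used branch, which samples from a mixture in the manner of Karp and Luby [15].

For a cell $J$, a type $j$ and either sign put
$$\theta=\pm\frac1{40B}\Big(\frac{\ell}{N|J|}\Big)^{1/2},\qquad J^*=J\cap(t_0,\sigma].$$
Replace $\lambda_j$ on $J^*$ by $\lambda_j+\theta\mu_j$, which is positive since the guide fits. By (3.1) the resulting *tilted* law has the density
$$e^{-\theta\mu_j(J^*)}\prod_{s\in\omega_j\cap J^*}\big(1+\theta e^{-g_j(s)}\big)\tag{3.3}$$
with respect to $P$. There are at most $4rN$ tilted laws. Let $R$ be $\frac23P$ plus $\frac13$ of their average, and let $W=dR/dP$. Thinning samples from $R$. As (3.3) contains no integral of $\lambda$, the value $W(\omega)$ can be computed from the intensities at the points of $\omega$.

**Lemma 3.2:** *Always $W\ge\frac23$. If $\omega$ is not balanced, then $W(\omega)\ge1/p$.*

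*Proof:* The first claim is clear. If $\omega$ is not balanced, then at time $\sigma$ an unbalanced cell $J$ ends or a leaf $J$ overflows. In both cases $|M_j(J^*)|\ge(\ell N|J|)^{1/2}$ for some $j$; for an overflow one has $M_j(J^*)\ge2B\ell$. Give $\theta$ the sign of $M_j(J^*)$.

Since $|g_j|\le\varepsilon\le|\theta|\le1/40$ on $J^*$, each factor of the product in (3.3) has logarithm at least $\theta-4\theta^2$. There are at most $5B\ell$ factors per leaf, so at most $5BN|J|$ in all. The logarithm of (3.3) is therefore at least
$$\theta M_j(J^*)-20B\theta^2N|J|\ge\frac{\ell}{40B}-\frac{\ell}{80B}\ge6\ln N.$$
Thus $W\ge N^6/(12rN)\ge N^3$. ∎

**Algorithm LP** (*One Leap*)

1. Generate $u$. If $u\le p$, go to 3.
2. Start a configuration $\omega$ by PB and apply FE. If it accepts, deliver $\omega$. Otherwise go to 1.
3. Sample a complete $\omega$ from $R$ and set $a\leftarrow e^{-1/2}\big(1-(1-p)q(\omega)\big)/\big(pW(\omega)\big)$.
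4. Generate $u$. If $u\le a$, deliver $\omega$. Otherwise go to 1.

**Lemma 3.3:** *LP samples exactly from $P$, with an expected $e^{1/2}$ trials.*

*Proof:* For balanced $\omega$, Lemma 2.1 gives $0\le1-(1-p)q\le p$, so that $0\le a\le\frac32e^{-1/2}<1$. For other $\omega$, Lemma 3.2 gives $0\le a\le e^{-1/2}$. In one trial, Step 2 delivers the measure
$$(1-p)\,q\,e^{-1/2}e^G\,dQ=e^{-1/2}(1-p)\,q\,dP.$$
Step 4 delivers $paW\,dP=e^{-1/2}(1-(1-p)q)\,dP$. The sum is $e^{-1/2}dP$. ∎

The complete method needs a rule for the guides and an *exit condition*. Both may depend on the past path.

**Algorithm CP** (*Complete Process*)

1. Set $t_0\leftarrow0$.
2. If the exit condition holds, go to 5.
3. Form the guide and carry out LP. Store the totals $Z_j(t_0+\delta)$ and set $t_0\leftarrow t_0+\delta$.
4. If $t_0=1$, deliver the record. Otherwise, if the last leap was balanced, go to 2.
5. Generate the process on $(t_0,1]$ by thinning and deliver the record.

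**Lemma 3.4:** *Suppose that the guide fits whenever Step 3 is reached, and let $\pi$ be the probability of an exit in Step 2. Then CP delivers an exact sample. Apart from the work for guides and exit tests, it needs in expectation $\tilde O(K)$ values of probes, $O(1+N\pi)$ further evaluations of $\lambda$, and $\tilde O(K+N\pi)$ other operations. If an evaluation on $n$ points takes time $\tilde O(N+n)$, the further evaluations take expected time $\tilde O(1+N^2\pi)$.*

*Proof:* By Lemma 3.3 each piece has the correct law given the complete past, whether or not that past has been inspected. This proves exactness.

A pass through Step 2 of LP takes an expected $\tilde O(1)$ operations and probe values. Step 3 of LP is entered an expected $e^{1/2}Kp=O(N^{-2})$ times at most, and only this step can produce an unbalanced leap. At such an entry, and at an exit, the past is balanced and so has $O(N)$ points. The work that follows, including any final thinning, has expectation $O(N)$ evaluations and $\tilde O(N)$ operations. The second-moment bound for thinning gives the last assertion. ∎

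## 4. Processes with Arbitrary Memory

Let $w_t(u)$ be the largest number of points in a subinterval of $(0,t)$ of length at most $u$. For $0<\alpha\le1$ consider the following two conditions.

**(H1)** With probability at least $1-A/N$ one has $N/A\le\lambda_j(t)\le AN$ for all $j$ and $t$.

**(H2)** For every configuration and all $0\le t-s\le u$,
$$|\lambda_j(t)-\lambda_j(s)|\le AN\big(u+w_t(u)/N\big)^\alpha.$$

Nothing else is assumed about the dependence on the past.

**Theorem 4.1:** *Under (1.1), (H1) and (H2), an exact sample can be generated with an expected $\tilde O(N^{\gamma(\alpha)})$ evaluations of $\lambda$ and $\tilde O(N^{\gamma(\alpha)})$ other operations.*

*Proof:* Take $B=A$ and $\gamma=\gamma(\alpha)$. Exit if some $\lambda_j(t_0)$ lies outside $[N/A,AN]$. Otherwise use the constant guide $\mu_j=\lambda_j(t_0)$.

Let $\ell/N\le u\le\delta$ and $t\le\sigma$. An interval of length $u$ meets at most two leaps, so Lemma 2.2 gives $w_t(u)\le CNu$. By (H2), $\lambda_j$ changes by at most $CNu^\alpha$ over a distance $u$ in $[t_0,\sigma]$. In particular it stays above $N/(2A)$ there. Hence
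$$(N\delta)^{1/2}\|g_j\|\le C\delta N^{1/2}\max_{\ell/N\le u\le\delta}u^{\alpha-1/2}\le\begin{cases}CN^{1/2}\delta^{\alpha+1/2}&\text{if }\alpha\ge\frac12,\\ CN^{1-\alpha}\delta&\text{if }\alpha<\frac12.\end{cases}$$
By (2.1) the bound is at most $C\ell^{-7}\le\ell^{-2}$ in both cases. So the guide fits and CP is exact. Consequently $\pi\le A/N$ by (H1). Now apply Lemma 3.4 with the probes $\hat g_j=g_j$. ∎

Suppose that $\lambda/N$ is a Lipschitz function, computable at unit cost, of $t$ and of finitely many present or delayed values of $Z/N$. Then (H2) holds with $\alpha=1$, and one evaluation takes time $\tilde O(1)$. So under (H1) the *total time* is $\tilde O(N^{1/3})$. This covers density-dependent Markov processes with Lipschitz rates and systems with fixed delays.

## 5. Hawkes Processes

A nonlinear Hawkes process has the intensities
$$\lambda_j(t)=N\varphi_j(Y(t)),\qquad Y(t)=b(t)+\frac1N\int_{(0,t)}h(t-s)\,dZ(s).\tag{5.1}$$
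This scaling describes, for instance, the total activity of $N$ interacting neurons [8]. The *link* $\varphi:\mathbb R^d\to[0,\infty)^r$ and the *baseline* $b:[0,1]\to\mathbb R^d$ are Lipschitz. The *kernel* $h$ is a right-continuous $d\times r$ matrix function of bounded variation. The Lipschitz constants, the variation and the three values at $0$ are bounded by $A$. Values of these functions have unit cost. A constant kernel gives a Markov jump process.

Put $(h*f)(t)=\int_0^th(t-s)f(s)\,ds$. Let $\bar f$ be a bounded function with values in $\mathbb R^r$, and put
$$dM=dZ-N\bar f\,dt,\qquad m_t(v)=N^{-1}M\big((0,t)\cap(0,t-v]\big).$$
If the measure $dh$ is given the atom $h(0)$ at $0$, Fubini's theorem yields
$$Y(t)-b(t)-(h*\bar f)(t)=\int_{[0,1]}dh(v)\,m_t(v).\tag{5.2}$$
The choice $\bar f=0$ shows that (1.1) and (H2) hold with $\alpha=1$ and a larger constant. So under (H1), $\tilde O(N^{1/3})$ evaluations always suffice. Two things remain to be done: better guides should lower this number, and the sum over all earlier points in (5.1) should be avoided.

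**Lemma 5.1:** *Let $\rho\ge(\ell/N)^{1/2}$. Let $\bar f$ be a fixed function such that $N\bar f$ is a guide on every leap and $|\varphi(b+h*\bar f)-\bar f|\le C\rho$. There is a constant $C_1$ with the following properties.*

*(a) The process (5.1) satisfies $\sup_t|M((0,t])|\le C_1N\rho$, except with probability $O(N^{-2})$.*

*(b) Let CP exit when $|M((0,t_0])|>C_1N\rho$. Then, whenever Step 3 is reached, for all $\omega$ and $v$,*
$$\|m_{\cdot}(v)\|\le C\rho,\qquad\|Y-b-h*\bar f\|\le C\rho.$$

*Proof:* (a) Let $\tilde Z_j=Z_j-\int\lambda_j\,dt$. For $|\theta|\le1$ the process $\exp(\theta\tilde Z_j-\theta^2\int\lambda_j\,dt)$ is a supermartingale. Take $\theta=\pm(N^{-1}\ln N)^{1/2}$, and recall that $\int_0^1\lambda_j\,dt\le CN$ except with probability $e^{-N}$. The maximal inequality gives $\sup|\tilde Z|\le C(N\ln N)^{1/2}\le CN\rho$, except with probability $O(N^{-2})$. On this event (5.2) shows that $x(t)=\sup_{s\le t}|M((0,s])|/N$ satisfies $x(t)\le C\rho+C\int_0^tx$. Apply Gronwall's inequality.

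(b) No exit has occurred, and the earlier leaps are balanced. Lemma 2.2 therefore bounds $|M|$ by $CN\rho$ on every initial interval of $(0,\sigma]$. On subintervals of length at most $u\in[\ell/N,\delta]$ it gives the bound $C(\ell Nu)^{1/2}\le CN\rho\,(u/\delta)^{1/2}$. This proves the first inequality, and (5.2) gives the second. ∎

**Theorem 5.2:** *In (5.1) let a point $y_0$ be given with $\varphi_j(y_0)\ge1/A$ for all $j$. Suppose that the function $b+h*\varphi(y_0)-y_0$ and its Lipschitz constant are bounded by $AN^{-1/2}$. Then an exact sample needs an expected $\tilde O(1)$ evaluations of $\lambda$ and other operations. If $h$ is a step function with at most $A$ known steps, the total expected time is $\tilde O(1)$.*

*Proof:* Take $\gamma=0$, the constant $\bar f=\varphi(y_0)$, a bound $B$ for it, and $\rho=(\ell/N)^{1/2}=\varepsilon/\ell$. Lemma 5.1 gives $\|Y-y_0\|\le C\rho$. Since $\ln\varphi_j$ is Lipschitz near $y_0$, it follows that $\|g_j\|\le C\rho\le\varepsilon$. Lemma 3.4 applies with $\pi=O(N^{-2})$. For a step function, $Y(t)$ is a combination of boundedly many counts. ∎

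An example is the queue with $N$ exponential servers of rate $1$, arrival rate $N-\beta N^{1/2}$ and $N+O(N^{1/2})$ initial customers (Halfin and Whitt [14]). Here $h=(1,-1)$ and $y_0=1$. The service rate $\varphi_2(y)=\min(y^+,1)$ has its corner exactly where the process moves.

In general the guide must follow the *limiting rates* $f$, the unique continuous solution of
$$f=\varphi(y),\qquad y=b+h*f.$$
A function is called $C^\alpha$ if its derivatives up to order $\lfloor\alpha\rfloor$ are continuous and bounded by $A$. For fractional $\alpha$ the highest ones must also be Hölder of order $\alpha-\lfloor\alpha\rfloor$ with constant $A$. Smoothness of $\varphi$ is required only within distance $1/A$ of the curve $y$, so that linear Hawkes processes are included. Where they are assumed to exist, $h'$ and the first four derivatives of $\varphi$ have unit cost as well.

**Theorem 5.3:** *In (5.1) suppose that $f_j\ge1/A$ on $[0,1]$ for all $j$.*

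*(a) Let $\varphi,b,h$ be $C^\alpha$ with $\alpha\ge1$. If $h$ is constant, or if $\varphi$ is also $C^5$, an exact sample can be generated in expected time $\tilde O(N^{1/(2\alpha+1)})$.*

*(b) Let $b$ and $h$ be fixed analytic functions on $[0,1]$, and let $\varphi$ be fixed and analytic near the curve $y$. Then the expected time is $\tilde O(1)$, with constants that depend on these functions.*

*Both bounds include all preparations.*

Part (b) applies, for example, to power-law kernels $(c+t)^{-\beta}$ with $c>0$ and a linear or logistic link.

*Proof:* In case (a) take $\gamma=1/(2\alpha+1)$ and $\rho=\delta^\alpha+(\ell/N)^{1/2}$. In case (b) take $\gamma=0$ and $\rho=(\ell/N)^{1/2}$. Let $B$ exceed $1+\sup|f|$. By (2.1),
$$\rho\le2\varepsilon/\ell,\qquad\rho\,(N\delta)^{1/2}\le1,\qquad N\rho^3\le8,\qquad\rho\le2\delta.\tag{5.3}$$

*Step 1: $f$ is as smooth as the data.* One has $(h*f)'=h(0)f+h'*f$. The substitution $s=tx$ shows that a convolution of two functions of a given Hölder class lies in that class. So if $f$ has smoothness $\beta\ge0$, then $y$ and $f=\varphi(y)$ have smoothness $\min(\beta+1,\alpha)$. Iteration reaches $\alpha$.

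In case (b), for $0\le\theta\le1$ the function $f_\theta(t)=f(\theta t)$ solves
$$f_\theta(t)=\varphi\Big(b(\theta t)+\theta\int_0^th(\theta(t-s))f_\theta(s)\,ds\Big).$$
Near this solution the equation is analytic in $(\theta,f_\theta)\in\mathbb C\times C[0,1]$. Its linearization is the identity minus a Volterra operator, which is invertible. By the analytic implicit function theorem, $f(\theta)=f_\theta(1)$ is analytic on $[0,1]$.

*Step 2: the guide.* Put $k=\lfloor\alpha\rfloor$ and $E=\delta^\alpha+N^{-6}$ in case (a). Put $k=\lceil\ln N\rceil$ and $E=N^{-6}$ in case (b). On each leap, Taylor polynomials of degree $k$ approximate $f$ and $h$ within $CE$, and their derivatives within $CE/\delta$.

Let $\Pi$ denote interpolation on each leap at the $k+1$ Chebyshev extreme points. These include both ends, so the interpolants are continuous. The norm of $\Pi$ is $\Lambda\le C\ln(k+2)$. Set
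$$\bar h=\Pi h,\qquad f^{(0)}=0,\qquad f^{(i+1)}=\Pi\varphi(b+\bar h*f^{(i)}),$$
and let $\bar f$ be the iterate with $i=\lceil10\ln N\rceil$.

In the norm $\sup e^{-\beta t}|v(t)|$ the iteration has Lipschitz constant at most $C\Lambda e^{\beta\delta}/\beta$. This is at most $\frac12$ when $\beta$ is a suitable multiple of $\Lambda$. The function $f$ is a fixed point up to an error $C\Lambda^2E$. Hence $|\bar f-f|\le Ce^\beta\Lambda^2E\le(k+2)^CE$. Markov's inequality bounds the derivative of a polynomial of degree $k$ on a leap by $2k^2/\delta$ times its maximum. Applied to the differences from the Taylor polynomials, it gives
$$|f-\bar f|+|h-\bar h|\le C\rho,\qquad|f'-\bar f'|+|h'-\bar h'|\le C\rho/\delta.\tag{5.4}$$
So $\bar f$ is Lipschitz and bounded away from zero, and it satisfies the hypotheses of Lemma 5.1.

Each convolution $\bar h*f^{(i)}$ is a piecewise polynomial on the same leaps. Its coefficients follow from $O(k^2)$ discrete convolutions of length $K$. With the fast Fourier transform, $\bar f$, its integral and $\bar h*\bar f$ are therefore tabulated in time $\tilde O(K)$.

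*Step 3: the guide fits.* Write $\Phi=\ln\varphi_j$. The claim is that
$$\|e\|\le C\rho\quad\text{implies}\quad\|\Phi(y+e)-\ln\bar f_j\|\le C'\rho.\tag{5.5}$$
By (5.4), $\|\Phi(y)-\ln\bar f_j\|\le C\rho$. It remains to treat $\Phi(y+e)-\Phi(y)$, whose modulus is at most $C\rho$.

Compare two times at distance at most $u$. The change of $e$ contributes at most $C\rho(u/\delta)^{1/2}$. The change of $y$ is at most $Cu$, and $\nabla\Phi$ is Hölder of order $a=\min(\alpha-1,\frac12)$, with $a=\frac12$ in case (b). So this change contributes at most
$$C\min(\rho u^a,\rho^au)\le C\rho^{a+1/2}u^{1/2}.$$
This suffices if $\rho^{1/2-a}\ge\delta^{1/2}$. That is clear for $a=\frac12$. Otherwise it follows from $\rho\ge\delta^\alpha$ and $\alpha(\frac32-\alpha)\le\frac12$, which holds for $\alpha\ge1$. Thus (5.5) is proved.

The function $h*(\bar f-f)$ and its derivative are $O(\rho)$. So Lemma 5.1 gives $\|Y-y\|\le C\rho$, and (5.5) and (5.3) give $\|g_j\|\le\varepsilon$. Lemma 3.4 now applies with $\pi=O(N^{-2})$. If $h$ is constant, a value of $g_j$ takes time $\tilde O(1)$ and the proof is complete.

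*Step 4: a cheap probe for general $h$.* Put $\bar y=b+\bar h*\bar f$. This function is Lipschitz, and $\|\bar y-y\|\le C\rho$ by (5.4). With $V$ uniform in $(0,1)$ define
$$\xi(t)=h(0)\,m_t(0)+h'(V)\,m_t(V)+t\,(h-\bar h)(tV)\,\bar f(t-tV).$$
By (5.2) its mean is $Y(t)-\bar y(t)$. By Lemma 5.1 and (5.4), $\|\xi\|\le C\rho$ for every value of $V$. One value of $\xi$ needs $2r$ counts.

Let $\Delta(t)$ be $\Phi(Y(t))$ minus its Taylor approximation of degree four about $\bar y(t)$. Then $|\Delta|\le C\rho^5$. Take independent copies $\xi_1,\dots,\xi_4$ of $\xi$. Let $\iota$ equal $1$ with probability $1/N$ and $0$ otherwise. Put
$$\hat g_j=\Phi(\bar y)-\ln\bar f_j+\sum_{i=1}^4\frac1{i!}\Phi^{(i)}(\bar y)[\xi_1,\dots,\xi_i]+\iota N\Delta.$$
By multilinearity its mean is $g_j$.

The function $\Phi(\bar y)-\ln\bar f_j$ has norm $O(\rho)$ by (5.5). So has the sum, because the coefficients $\Phi^{(i)}(\bar y)$ are bounded and Lipschitz. Finally, by (5.3),
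$$\|N\Delta\|\le CN\rho^5(N\delta)^{1/2}\le C\rho.$$
Hence $\|\hat g_j\|\le C\rho\le\varepsilon$, and $\hat g_j$ is a probe.

The full sum in (5.1) is needed only if $\iota=1$, and then takes time $\tilde O(N)$. So a value of the probe has expected cost $\tilde O(1)$. By Lemma 3.4 the total expected time is $\tilde O(K)$. ∎

## 6. Lower Bounds

The exponents are optimal already for Poisson processes of intensity $Nb(t)$. Let $\mathcal B_\alpha$ be the class of functions $b$ with $\frac12\le b\le\frac32$ for which $b-1$ is $C^\alpha$ with constant $1$. For $A\ge4$ these processes satisfy the hypotheses of Theorem 4.1 if $\alpha\le1$. They satisfy those of Theorem 5.3(a) if $\alpha\ge1$, with $h=0$ and $\varphi(y)=y^+$.

An algorithm may evaluate $b$ and its derivatives at points of its choice, and all other work is free. Part (a) below adapts Bakhvalov's argument for numerical integration [3].

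**Theorem 6.1:** *For every $\alpha>0$ there are $c,\eta>0$ such that the following holds for large $N$. Errors are measured in total variation and must be at most $\eta$ for all $b\in\mathcal B_\alpha$.*

*(a) An algorithm which samples the total count $Z(1)$ makes at least $cN^{1/(2\alpha+1)}$ evaluations in expectation for some $b\in\mathcal B_\alpha$.*

*(b) An algorithm which samples the whole path makes at least $cN^{\gamma(\alpha)}$ evaluations in expectation for some $b\in\mathcal B_\alpha$.*

*Proof:* Let $\chi\ge0$ be smooth, with support in $(0,1)$ and integral $c_0>0$. With independent fair signs $s_1,\dots,s_L$ put
$$b(t)=1+L^{-\alpha}\sum_{i=1}^Ls_i\,\chi(Lt-i+1).$$
If $\chi$ is small enough, then $b\in\mathcal B_\alpha$ for all $L$ and all signs. An evaluation reveals at most one sign. Let $H$ be the number of signs revealed. Given everything the algorithm has seen and produced, the other signs are still independent and fair. It suffices to bound $\mathbb EH$ from below.

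(a) Take $L=\lceil N^{1/(2\alpha+1)}\rceil$ and $S=\sum s_i$. Given the signs, the true count is Poisson with mean $N+(c_0+o(1))(N/L)^{1/2}S$. Hence
$$\big(L^{-1/2}S,\ N^{-1/2}(Z(1)-N)\big)$$
converges in law to $(X,c_0X+X')$, where $X,X'$ are independent and standard normal. Let $T$ be the sign of $Z(1)-N$. By uniform integrability,
$$L^{-1/2}\,\mathbb E(TS)\to c_1=\mathbb E\big(X\operatorname{sign}(c_0X+X')\big)\in(0,1).$$

Put $\eta=c_1/8$, and let $T'$ be formed in the same way from the output of the algorithm. Then
$$\mathbb E(T'S)\ge\mathbb E(TS)-2\eta\,\mathbb E|S|\ge\tfrac12c_1L^{1/2}.$$
Let $S'$ be the sum of the revealed signs. By Wald's identity,
$$\mathbb E(T'S)=\mathbb E(T'S')\le(\mathbb ES'^2)^{1/2}=(\mathbb EH)^{1/2}.$$
Thus $\mathbb EH\ge c_1^2L/4$.

(b) By (a), only $\alpha<\frac12$ remains. Take $L=N$. Let $T_i$ indicate that $((i-1)/N,\,i/N]$ contains a point, and put $U=\sum s_iT_i$. For the true process the terms are independent and have mean
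$$e^{-1}\sinh(c_0N^{-\alpha})\ge c_2N^{-\alpha},\qquad c_2=c_0/e.$$
The variance of $U$ is at most $N$, and $N^{1/2}=o(N^{1-\alpha})$. So $U\ge\frac12c_2N^{1-\alpha}$ with probability tending to $1$. For the output of the algorithm this event therefore has probability at least $\frac34$.

The revealed signs contribute at most $H$ to $U$. The contribution of the others has second moment at most $N$. Hence $H\ge\frac14c_2N^{1-\alpha}$ with probability at least $\frac12$. ∎

So in the worst case over these classes, a method with a small fixed error saves at most logarithmic factors over the exact one.

The lower bound on the rates in (H1) cannot simply be omitted. Take $L=\lfloor N^{1/2}\rfloor$ and compare $\lambda=0$ with $\lambda(t)=NL^{-1}\chi(Lt-i+1)$. Both satisfy (H2) with $\alpha=1$, and the second process has a point with probability bounded away from zero. An exact algorithm behaves identically on the two until it evaluates $\lambda$ in the $i$-th interval. On $\lambda=0$ it must therefore visit each of the $L$ intervals with probability bounded away from zero, at a cost of order at least $N^{1/2}$.

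## References

[1] Abi Jaber, E., E. Attal, and D. Sotnikov: Efficient simulation of Hawkes processes using their affine Volterra structure. arXiv:2511.13554 (2025).

[2] Ahrens, J. H., and U. Dieter: Computer methods for sampling from gamma, beta, Poisson and binomial distributions. Computing **12**, 223–246 (1974).

[3] Bakhvalov, N. S.: On the approximate calculation of multiple integrals. J. Complexity **31**, 502–516 (2015). (Russian original 1959.)

[4] Berenbrink, P., D. Hammer, D. Kaaser, U. Meyer, M. Penschuck, and H. Tran: Simulating population protocols in sub-constant time per interaction. arXiv:2005.03584 (2020).

[5] Beskos, A., and G. O. Roberts: Exact simulation of diffusions. Ann. Appl. Probab. **15**, 2422–2444 (2005).

[6] Daley, D. J., and D. Vere-Jones: An Introduction to the Theory of Point Processes, Vol. I, 2nd ed. New York: Springer. 2003.

[7] Dassios, A., and H. Zhao: Exact simulation of Hawkes process with exponentially decaying intensity. Electron. Commun. Probab. **18**, no. 62 (2013).

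[8] Delattre, S., N. Fournier, and M. Hoffmann: Hawkes processes on large networks. Ann. Appl. Probab. **26**, 216–261 (2016).

[9] Devroye, L.: Non-Uniform Random Variate Generation. New York: Springer. 1986.

[10] Forsythe, G. E.: Von Neumann's comparison method for random sampling from the normal and other distributions. Math. Comput. **26**, 817–826 (1972).

[11] Gillespie, D. T.: Approximate accelerated stochastic simulation of chemically reacting systems. J. Chem. Phys. **115**, 1716–1733 (2001).

[12] Goldreich, O., S. Goldwasser, and A. Nussboim: On the implementation of huge random objects. SIAM J. Comput. **39**, 2761–2822 (2010).

[13] Greaves, D.: Extended one-liners for the gamma, Poisson, and binomial distributions. arXiv:2609.11539 (2026).

[14] Halfin, S., and W. Whitt: Heavy-traffic limits for queues with many exponential servers. Oper. Res. **29**, 567–588 (1981).

[15] Karp, R. M., and M. Luby: Monte-Carlo algorithms for enumeration and reliability problems. Proc. 24th IEEE Symp. Foundations of Computer Science, 56–64 (1983).

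[16] Łatuszyński, K., I. Kosmidis, O. Papaspiliopoulos, and G. O. Roberts: Simulating events of unknown probabilities via reverse time martingales. Random Structures Algorithms **38**, 441–452 (2011).

[17] Lewis, P. A. W., and G. S. Shedler: Simulation of nonhomogeneous Poisson processes by thinning. Naval Res. Logist. Quart. **26**, 403–413 (1979).

[18] Ogata, Y.: On Lewis' simulation method for point processes. IEEE Trans. Inform. Theory **27**, 23–31 (1981).

[19] Petrack, J., and D. Doty: Exactly simulating stochastic chemical reaction networks in sub-constant time per reaction. arXiv:2508.04079 (2025).

[20] Solan, R., and G. Getz: An exact tau-leaping method. arXiv:2509.12631 (2025).

[21] Soloveichik, D.: Robust stochastic chemical reaction networks and bounded tau-leaping. arXiv:0803.1030 (2008).

[22] Young, L. C.: An inequality of the Hölder type, connected with Stieltjes integration. Acta Math. **67**, 251–282 (1936).
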